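\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OL}{\mathrm{OL}}
\newcommand{\sOL}{\mathrm{sOL}}
\newcommand{\tv}{\mathbf t}
\newcommand{\uv}{\mathbf u}
\newcommand{\fv}{\mathbf f}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathsf R}
\newcommand{\Cd}{\mathsf C_\lor}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Neg}{\mathrm{Neg}}

\title{Finite Axiomatizability of Fragments and Expansions\\ of the Logic of Ordinary Discourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooper's Logic of Ordinary Discourse $\OL$ has three-valued connectives $\neg,\land,\lor,\to$ and two-valued atoms. Greati, Marcelino and Rivieccio gave Hilbert-style calculi for $\OL$, for its structural companion $\sOL$, and for their fragments and expansions that contain negation (together with a primitive binary connective, in the single-conclusion case). We determine which primitive connectives such results need. Over every subset $\Sigma_0$ of the primitive connectives, both logics have a finite single-conclusion calculus and a finite analytic multiple-conclusion calculus. In some cases, which we identify, analyticity must be taken relative to a two-variable formula. All three-valued expansions of the $\Sigma_0$-fragment of $\sOL$ by finitely many connectives have finite single-conclusion calculi if and only if $\Sigma_0$ is none of $\varnothing$, $\{\neg\}$, $\{\land\}$, $\{\lor\}$, $\{\land,\lor\}$. For $\OL$, whose calculi may use schematic variables ranging over atoms, the exceptions are exactly the first four.
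\end{abstract}

\section{Introduction}

A three-valued truth table does not guarantee a finite Hilbert calculus. Every two-element matrix has one~\cite{Rau}, but some three-element matrices do not~\cite{Wro,Pal}. It is therefore natural to ask which connectives ensure finite axiomatizability no matter what is added to them. We answer this question for the primitive connectives of W.S.~Cooper's \emph{Logic of Ordinary Discourse} $\OL$~\cite{Coo}.

Cooper's tables (Figure~\ref{fig}) use the classical values $\tv,\fv$ and a gap $\uv$, with $\tv$ and $\uv$ designated. It helps to remember that $\land$ is the minimum for the order $\fv<\tv<\uv$, while $\lor$ is the maximum for the order $\uv<\fv<\tv$. In $\OL$, atoms receive classical values only. Lifting this restriction gives the structural logic $\sOL$.

\begin{figure}[h]
\[
\begin{array}{c|ccc}\land&\uv&\tv&\fv\\\hline \uv&\uv&\tv&\fv\\ \tv&\tv&\tv&\fv\\ \fv&\fv&\fv&\fv\end{array}\qquad
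\begin{array}{c|ccc}\lor&\uv&\tv&\fv\\\hline \uv&\uv&\tv&\fv\\ \tv&\tv&\tv&\tv\\ \fv&\fv&\tv&\fv\end{array}\qquad
\begin{array}{c|ccc}\to&\uv&\tv&\fv\\\hline \uv&\uv&\tv&\fv\\ \tv&\uv&\tv&\fv\\ \fv&\uv&\uv&\uv\end{array}\qquad
\begin{array}{c|c}&\neg\\\hline \uv&\uv\\ \tv&\fv\\ \fv&\tv\end{array}
\]
\caption{Cooper's connectives.}\label{fig}
\end{figure}

The closest earlier work is that of Greati, Marcelino and Rivieccio~\cite{GMR}. They give modular analytic multiple-conclusion calculi for the fragments and expansions of both logics that contain $\neg$ (their Theorems~2 and~3). They also give single-conclusion calculi when $\neg$ is accompanied by one of $\land,\lor,\to$ (their Theorems~5--7). Negation has two roles there. It separates $\tv$ from $\uv$, as the method of~\cite{CM} requires. Together with $\land$ or $\lor$, it also defines a connective that supports proof by cases, as the translation of~\cite[Thm.~5.37]{SS} requires. Cooper's own $\lor$ is not such a connective, because $\uv\lor\fv=\fv$.

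Later papers develop the algebraic semantics of $\sOL$~\cite{Riv} and calculi for related logics of conditionals~\cite{GMMR}. See also~\cite{DS} on connectives with a common neutral value. To our knowledge, the cases left out by~\cite{GMR} have not been classified. We prove the following for subsets $\Sigma_0$ of $\{\neg,\land,\lor,\to\}$. For $\OL$, a finite calculus consists of finitely many schemata in which some variables may be restricted to atoms.

\begin{enumerate}
\item All $\Sigma_0$-fragments of both logics have finite modular analytic multiple-conclusion calculi. Analyticity relative to one-variable formulas, the notion used in~\cite{GMR}, is impossible for exactly four fragments of $\sOL$ and two of $\OL$ (Theorems~\ref{analytic} and~\ref{unary}).
\item All these fragments have finite single-conclusion calculi (Theorem~\ref{fragments}). The main new case is the $\{\land,\lor\}$-fragment of $\sOL$.
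\item Our main result, Theorem~\ref{main}, replaces the sufficient conditions of~\cite[Thms.~5--7]{GMR} with necessary and sufficient ones. It concerns the three-valued expansions of the $\Sigma_0$-fragment by finitely many connectives. For $\sOL$, they all have finite single-conclusion calculi iff $\Sigma_0$ contains $\to$, or contains $\neg$ and another connective. For $\OL$, they all do iff $\Sigma_0$ contains $\to$ or \emph{any two} connectives.
\end{enumerate}

The two logics thus differ at exactly one signature, $\{\land,\lor\}$. That $\to$ alone suffices is essentially an application of~\cite{SS}. Most of our work goes into the counterexamples and into the expansions of $\{\land,\lor\}$ with classical atoms. Section~\ref{sec:frag} deals with fragments, Section~\ref{sec:exp} with expansions, and Section~\ref{sec:fut} lists some remaining questions.

\section{Logical preliminaries}\label{sec:pre}

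Signatures are finite and may contain constants. Formulas are built from a countably infinite set $P$ of variables, also called \emph{atoms}. A matrix $\M$ consists of an algebra on $O_3=\{\fv,\uv,\tv\}$ and a set $D$ of designated values. We identify formulas with their term operations when convenient, and call $\tv$ and $\fv$ \emph{Boolean}.

Put $\Sigma_{\OL}=\{\neg,\land,\lor,\to\}$. In an \emph{$\OL$-matrix} over $\Sigma$ we have $D=\{\uv,\tv\}$, the connectives in $\Sigma\cap\Sigma_{\OL}$ follow Figure~\ref{fig}, and the others are arbitrary. A \emph{b-valuation} is a valuation that is Boolean on $P$. We write $\Phi\rhd_\M\Psi$ if every valuation designating all of $\Phi$ designates some member of $\Psi$, and $\Phi\vdash_\M\psi$ for $\Phi\rhd_\M\{\psi\}$. Using only b-valuations gives $\rhd^b_\M$ and $\vdash^b_\M$. All four relations are finitary, by compactness of the spaces of valuations. The first two are the fragments and expansions of $\sOL$, and the last two are those of $\OL$.

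A \emph{rule} $\Phi/\Psi\,[\Pi]$ has finite sets $\Phi$ of premises, $\Psi$ of conclusions and $\Pi$ of \emph{atomic variables}. Its instances are given by the substitutions $\sigma$ with $\sigma[\Pi]\subseteq P$. Thus the family of identity-instance rules in~\cite[Thm.~3]{GMR} is the single rule $p,\neg p/\varnothing\,[p]$. We omit $\Pi$ when it is empty, as it must be in calculi for $\rhd_\M$ and $\vdash_\M$. Single-conclusion proofs are the usual ones, and multiple-conclusion proofs are trees that branch over the conclusions of each instance.

A rule is \emph{valid} in $\M$ if every valuation that is Boolean on $\Pi$ and designates $\Phi$ designates a member of $\Psi$. Valid rules are sound. Conversely, rules sound for $\rhd_\M$ are valid. \emph{So are rules sound for $\rhd^b_\M$, provided some formula takes the value $\uv$ under some b-valuation.} Indeed, given a counterexample to validity, replace each variable of value $\uv$ by a copy of that formula in fresh atoms. This proviso holds in all our negative results on $\OL$.

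A set $T\subseteq\Lambda$ \emph{respects} a calculus \emph{within} a set of formulas $\Lambda$ if every instance with all its formulas in $\Lambda$ and its premises in $T$ has a conclusion in $T$. We omit $\Lambda$ when it is the whole language. If such a $T$ includes $\Phi$ and misses $\Psi$, then no proof of $(\Phi,\Psi)$ stays within $\Lambda$. For finite $\Lambda\supseteq\Phi\cup\Psi$ the converse holds, by exhaustive proof search.

A calculus is \emph{$\Theta$-analytic} if each provable statement has a proof using only its subformulas and the results of substituting these for the variables of members of $\Theta$. We allow members of $\Theta$ to have more than one variable.

\begin{lemma}\label{definable}
Every operation $h$ of positive arity on $O_3$ with $h(\uv,\dots,\uv)=\uv$ is term-definable in $\sOL$.
\end{lemma}
\begin{proof}
This is implicit in~\cite[Thm.~10]{GMR}. For a direct proof, let $\top=\bigvee_i(x_i\lor\neg x_i)$. Away from the tuple $(\uv,\dots,\uv)$, the formulas $x_i\land\top$ and $\neg x_i\land\top$ are Boolean and determine the value of $x_i$. Hence some Boolean combinations $\alpha$ and $\beta$ of them express $h\ne\uv$ and $h=\tv$ there. Then $\alpha\to\beta$ defines $h$ everywhere.
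\end{proof}

\begin{lemma}\label{basis}
Let $D=\{\uv,\tv\}$ or $D=\{\uv\}$. There are finite calculi $\R$ and $\R^b$ of valid rules, the former without atomic variables, such that every set respecting $\R$ (respectively $\R^b$) is $v^{-1}[D]$ for some valuation (respectively b-valuation) $v$.
\end{lemma}
\begin{proof}
The multiple-conclusion logic of any finite matrix over a finite signature is finitely axiomatizable~\cite[Thm.~19.12]{SS}. This gives $\R$. If $D=\{\uv\}$, obtain $\R^b$ by adding $p/\varnothing\,[p]$.

If $D=\{\uv,\tv\}$, add all valid rules whose formulas have depth at most $9$ in the atomic variables $p_1,p_2,p_3$. Suppose $T=v^{-1}[D]$ respects these rules. Let $v'$ be the b-valuation obtained from $v$ by changing $\uv$ to $\tv$ on atoms. Choose atoms $q_1,q_2,q_3$ representing all the pairs $(v(q),v'(q))$ with $q\in P$. For any formula $\alpha$, the pair $(v(\alpha),v'(\alpha))$ lies in the subalgebra of $O_3^2$ that these pairs generate. So it equals $(v(\chi),v'(\chi))$ for some $\chi(q_1,q_2,q_3)$ of depth at most $9$.

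Take the $q_j\in T$ as premises and the $q_j\notin T$ as conclusions. Add $\chi$ as a conclusion if $v'(\chi)\in D$, and as a premise otherwise. This is an instance of a new rule, so $\chi\in T$ iff $v'(\chi)\in D$. Hence $\alpha\in T$ iff $v'(\alpha)\in D$.
\end{proof}

Several lower bounds use the following device. To \emph{perturb} a valuation $v$ at a compound formula $\xi$ to a value $a$ is to form the map $v^*$ computed by the same recursion as $v$, except that $v^*(\xi)=a$. For a substitution $\sigma$, we then write $v^\sigma$ for the valuation given on variables by $v^\sigma(x)=v^*(\sigma x)$. If $v$ is a b-valuation and $\sigma[\Pi]\subseteq P$, then $v^\sigma$ is Boolean on $\Pi$.

\section{Hilbert-style axiomatizations for the fragments}\label{sec:frag}

\subsection{Multiple-conclusion}

Without negation, $D$ is closed under the primitive connectives, so no one-variable formula separates $\tv$ from $\uv$. However, $p\lor s$ separates them whenever $s$ is undesignated. We use this formula in the separator method of~\cite{SS,CM}. (Analytic calculi for some other matrices lacking one-variable separators appear in~\cite[Sec.~5.2]{Gen}.) Put
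\[
\begin{array}{lll}
\Pos_\fv(\alpha)=\varnothing,&\Pos_\uv(\alpha)=\{\alpha\},&\Pos_\tv(\alpha)=\{\alpha,\alpha\lor s\},\\
\Neg_\fv(\alpha)=\{\alpha\},&\Neg_\uv(\alpha)=\{\alpha\lor s\},&\Neg_\tv(\alpha)=\varnothing.
\end{array}
\]
For a connective $c$, let $\R_c$ contain, for each tuple $\bar a$ and each value $e\ne c(\bar a)$, the rule
\[
\frac{\bigcup_i\Pos_{a_i}(x_i)\cup\Pos_e(c(\bar x))}{\bigcup_i\Neg_{a_i}(x_i)\cup\Neg_e(c(\bar x))\cup\{s\}}.
\]
This rule is valid, since a counterexample would have $s=\fv$, hence $\bar x=\bar a$ and $c(\bar x)=e$. Put $\R_\Sigma=\bigcup_{c\in\Sigma}\R_c$.

\begin{lemma}\label{model}
Let $\lor\in\Sigma\subseteq\Sigma_{\OL}$, let $S$ be closed under subformulas, and let $\varphi\in S$. Suppose $T$ respects $\R_\Sigma$ within $S\cup\{\alpha\lor\varphi:\alpha\in S\}$ and $\varphi\notin T$. Then some valuation designates exactly those members of $S$ that lie in $T$. It can be taken to be a b-valuation if $T$ also respects $p/p\lor q\,[p]$ within the same set.
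\end{lemma}
\begin{proof}
Read $s$ as $\varphi$. For each $\alpha\in S$ there is exactly one value $a$ such that $T$ includes $\Pos_a(\alpha)$ and misses $\Neg_a(\alpha)$. Call it $v(\alpha)$. The rules $\R_c$ say that $v$ follows the table of $c$ on $S$, so $v$ extends to a valuation. The extra rule excludes the value $\uv$ for atoms in $S$, and the other atoms can be given the value $\tv$.
\end{proof}

\begin{theorem}\label{analytic}
Let $\M$ be the $\OL$-matrix over $\Sigma\subseteq\Sigma_{\OL}$. Then $\rhd_\M$ and $\rhd^b_\M$ have finite $\Theta$-analytic axiomatizations, where $\Theta=\{p,\neg p\}$ if $\neg\in\Sigma$, $\Theta=\{p,p\lor q\}$ if $\neg\notin\Sigma$ and $\lor\in\Sigma$, and $\Theta=\{p\}$ otherwise. These calculi are modular: they consist of one set of rules per connective and at most one rule for atoms.
\end{theorem}
\begin{proof}
The first case is due to~\cite{GMR}. In the third, $\Sigma\subseteq\{\land,\to\}$, and identifying $\uv$ with $\tv$ yields the classical matrix. So the usual analytic classical rules apply.

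In the second case take $\R_\Sigma$, adding the valid rule $p/p\lor q\,[p]$ for $\rhd^b_\M$. Suppose a finite statement $(\Phi,\Psi)$, with set of subformulas $S$, has no $\Theta$-analytic proof. Let $T$ witness this. If some $\varphi\in S$ is outside $T$, Lemma~\ref{model} gives a countermodel. Otherwise $\Psi=\varnothing$, and the valuation sending all atoms to $\tv$ is a countermodel.
\end{proof}

The next result says exactly when the second variable in $\Theta$ is needed.

\begin{theorem}\label{unary}
Let $\M$ be the $\OL$-matrix over $\Sigma\subseteq\Sigma_{\OL}$. A finite axiomatization that is $\Theta$-analytic for some set $\Theta$ of one-variable formulas exists
\begin{enumerate}
\item for $\rhd_\M$ iff $\neg\in\Sigma$ or $\lor\notin\Sigma$;
\item for $\rhd^b_\M$ iff $\neg\in\Sigma$ or $\{\lor,\to\}\not\subseteq\Sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{analytic} and the fact that $\rhd^b_\M$ is classical for $\Sigma\subseteq\{\land,\lor\}$.

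For necessity, suppose the condition fails, and consider a sound calculus whose rules have fewer than $n$ variables. For $0\le i\le n$, let $\eta_i=q_i$ in case~1 and $\eta_i=r\to q_i$ in case~2. Choose $v$, a b-valuation in case~2, with $v(r)=\fv$ and $v(\eta_i)=\uv$ for all $i$. Put
\[
A_0=B_0=\eta_0,\qquad A_i=A_{i-1}\lor\eta_i,\qquad B_i=\eta_i\lor B_{i-1}.
\]
Then $A_n\lor r$ entails $B_n\lor r$. Let $S$ be the set of their subformulas, and let $\Lambda$ consist of all $\theta(\alpha)$ with $\alpha\in S$ and $\theta$ a one-variable formula.

For $1\le i\le n$, let $v_i^*$ be $v$ perturbed at $A_i$ to $\tv$. For each $\alpha\in S$, the value $v_i^*(\alpha)$ is either independent of $i$ or designated for all $i$. If $\theta$ is compound, the two immediate subformulas of $\theta(\alpha)$ have the same atoms, so $\theta(\alpha)\ne A_i$. Thus $v_i^*(\theta(\alpha))=\theta(v_i^*(\alpha))$. Since $D$ is closed under the operations, the set $T=\{\beta\in\Lambda:v_i^*(\beta)\in D\}$ does not depend on $i$. It contains $A_n\lor r$ but not $B_n\lor r$.

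Take an instance $\sigma$ of a rule, with all its formulas in $\Lambda$. Choose $i\ge1$ such that $\sigma$ sends no variable of the rule to $q_i$ or $\eta_i$. Then no compound formula $\chi$ in these variables has $\sigma\chi=A_i$. Hence $v_i^\sigma(\chi)=v_i^*(\sigma\chi)$ for every formula $\chi$ of the rule. By validity, $T$ respects the instance. So no proof of $B_n\lor r$ from $A_n\lor r$ stays within $\Lambda$.
\end{proof}

\subsection{Single-conclusion}

Let $x\oplus y$ be a formula, possibly with further variables serving as parameters. The calculus $\mathsf A(\oplus)$ has rules in both directions between $(x\oplus y)\oplus r$ and $x\oplus(y\oplus r)$. It also has rules in both directions between $\varepsilon\oplus r$ and $\varepsilon'\oplus r$, where $\varepsilon\approx\varepsilon'$ is the associative, commutative or idempotent law for $\oplus$.

\begin{lemma}\label{aci}
Fix an instance of the parameters. If $\alpha$ and $\beta$ are $\oplus$-combinations of exactly the same formulas, then $\alpha\oplus\rho$ and $\beta\oplus\rho$ are interderivable in $\mathsf A(\oplus)$ for every $\rho$.
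\end{lemma}
\begin{proof}
The asserted relation between $\alpha$ and $\beta$ is an equivalence containing all instances of the three laws. By the first pair of rules, it is preserved under $\alpha\mapsto\alpha\oplus\gamma$. By commutativity, it is therefore a congruence for $\oplus$, with a semilattice as quotient.
\end{proof}

Let $\Cd$ be $\mathsf A(\lor)$ together with
\[
\frac{x,\ y}{x\lor y}\qquad\frac{x\lor y}{y\lor x}\qquad\frac{x\lor x}{x}.
\]
These rules are valid. In $\Cd$, any two $\lor$-combinations $\alpha,\beta$ of the same finite set $X$ are interderivable, through $\alpha\lor\alpha$, $\beta\lor\alpha$, $\alpha\lor\beta$ and $\beta\lor\beta$. We write $\bigvee X$ for any of them.

The next lemma is a conditional form of the translation in~\cite[Thm.~5.37]{SS}. It needs a disjunction only under given hypotheses $H$, and only where the intended conclusion $K$ fails.

\begin{lemma}\label{local}
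Let $D=\{\uv,\tv\}$ or $D=\{\uv\}$, and let $\vdash$ be $\vdash_\M$ or $\vdash^b_\M$. Let $H\cup\{K\}$ be a finite set of formulas in variables $\bar z$. Let $\Pi_0$ be a set of these variables, empty if $\vdash$ is $\vdash_\M$. Suppose that every valuation that is Boolean on $\Pi_0$ and designates $H$ designates $J(x,y,\bar z)$ iff it designates one of $x,y,K$. Then some finite single-conclusion calculus of valid rules derives $\sigma K$ from $\Gamma\cup\sigma H$ whenever $\Gamma\cup\sigma H\vdash\sigma K$ and $\sigma[\Pi_0]\subseteq P$.
\end{lemma}
\begin{proof}
Write $x\oplus y$ for $J(x,y,\bar z)$. Take $\mathsf A(\oplus)$ and the rules
\[
\frac{x}{x\oplus r}\qquad\frac{x\oplus r}{(x\oplus y)\oplus r}\qquad\frac{K\oplus K}{K}\qquad
\frac{\{(\chi\oplus x)\oplus r:\chi\in\Phi\}}{\bigl(\bigoplus(\Psi\cup\{x\})\bigr)\oplus r}\,[\Pi].
\]
Here $\Phi/\Psi\,[\Pi]$ ranges over the appropriate calculus of Lemma~\ref{basis}, with its variables renamed apart from $x,r,\bar z$. Add the premises $H$ and the atomic variables $\Pi_0$ to every rule. The resulting rules are valid: under these conditions, a proper $\oplus$-combination is designated iff $K$ or one of its components is.

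Instantiate $\bar z$ by $\sigma$, and suppose $\kappa=\sigma K$ is not derivable from $\Gamma\cup\sigma H$. For finite nonempty $X$, put $[X]=(\bigoplus X)\oplus\kappa$. By Lemma~\ref{aci}, the derivability of $[X]$ depends only on $X$, and by the second rule it passes to supersets. By the third rule, $[\{\kappa\}]$ is not derivable. Zorn's lemma gives a maximal set $Z\ni\kappa$ such that no $[X]$ with $X\subseteq Z$ is derivable. Its complement $T$ includes $\Gamma\cup\sigma H$, by the first rule.

Suppose an instance of a multiple-conclusion rule had its premises in $T$ and its conclusions in $Z$. By maximality, there is a finite nonempty $X\subseteq Z$ such that $[X\cup\{\chi\}]$ is derivable for every premise $\chi$. The fourth rule then derives $[X']$ for some $X'\subseteq Z$, a contradiction. So Lemma~\ref{basis} applies to $T$ and shows that $\Gamma\cup\sigma H\nvdash\kappa$.
\end{proof}

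\begin{corollary}\label{disj}
Let $D=\{\uv,\tv\}$ or $D=\{\uv\}$. If some formula $d(x,y)$ is designated exactly when $x$ or $y$ is, then $\vdash_\M$ and $\vdash^b_\M$ are axiomatized by finitely many valid rules. This applies to every $\OL$-matrix containing $\to$, or containing $\neg$ and one of $\land,\lor$.
\end{corollary}
\begin{proof}
Use Lemma~\ref{local} with $H=\varnothing$, $K=s$ and $J=d(d(x,y),s)$. With $\to$, take $d=(x\to y)\to y$. With $\neg$, the connectives $\land$ and $\lor$ are interdefinable. Following~\cite{GMR}, we then take $d=(x\Rightarrow y)\Rightarrow((y\Rightarrow x)\Rightarrow x)$, where $x\Rightarrow y$ is $\neg x\lor y$.
\end{proof}

\begin{theorem}\label{fragments}
For the $\OL$-matrix $\M$ over any $\Sigma\subseteq\Sigma_{\OL}$, both $\vdash_\M$ and $\vdash^b_\M$ have finite single-conclusion axiomatizations.
\end{theorem}
\begin{proof}
By Corollary~\ref{disj}, we may assume that $\Sigma=\{\neg\}$ or $\Sigma\subseteq\{\land,\lor\}$. Then $\vdash^b_\M$ is the logic of a two-element matrix over a finite signature, and all such logics are finitely axiomatizable~\cite{Rau}.

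We turn to $\vdash_\M$. For $\Sigma\subseteq\{\land\}$ it is again classical. For $\{\neg\}$ the two double negation rules suffice, because any literal can be made $\fv$ while all other literals are designated: send the remaining atoms to $\uv$.

\emph{The signature $\{\lor\}$.} We claim that $\Cd$ is complete. Let $\Gamma\vdash_\M\varphi$, let $V$ be the set of atoms of $\varphi$, and let $\Gamma'$ consist of the premises whose atoms all lie in $V$. Every $q\in V$ occurs in $\Gamma'$. Otherwise, sending $q$ to $\fv$, the rest of $V$ to $\uv$ and all other atoms to $\tv$ would give a countermodel. So some disjunction of members of $\Gamma'$ is a $\lor$-combination of $V$, and it yields $\varphi$.

\emph{The signature $\{\land,\lor\}$.} Take $\Cd$ and the rules
\[
\frac{x\land y}{x}\,(\mathrm a)\qquad
\frac{(x\land y)\lor r}{(x\lor y)\lor((x\land y)\lor r)}\,(\mathrm b)\qquad
\frac{(x\lor y)\lor r}{(x\land y)\lor((x\lor y)\lor r)}\,(\mathrm c)
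\]
\[
\frac{z,\quad z\lor((x\land z)\lor r),\quad x}{(x\land z)\lor r}\,(\mathrm d)\qquad
\frac{z,\quad z\lor\kappa,\quad\{(\chi\land z)\lor r:\chi\in\Phi\}}{\kappa}\,(\mathrm e).
\]
There is one rule (e) for each $\Phi/\Psi$ in $\R_\Sigma$, with $z,r$ fresh and $\kappa=\bigvee\{\psi\land z:\psi\in\Psi\}\lor r$.

In (b) and (c), a premise of value $\tv$ makes the conclusion $\tv$, and a premise of value $\uv$ forces all variables to be $\uv$. In (d) and (e), if $z=\uv$ then the second premise has the value of the conclusion. If $z=\tv$, then $(\chi\land z)\lor r$ is designated iff $\chi$ is designated or $r=\tv$, and $\kappa$ is designated iff some $\psi\in\Psi$ is designated or $r=\tv$. So all the rules are valid.

Let $\Gamma\vdash_\M\varphi$ with $\Gamma$ finite. Every atom of $\varphi$ occurs in $\Gamma$, since otherwise we could send that atom to $\fv$ and all others to $\uv$. Let $S$ be the set of subformulas of $\Gamma\cup\{\varphi\}$, and put $\theta=\bigvee S$. Starting from $\bigvee\Gamma$, rule (b) and $\Cd$ let us add the immediate subformulas of any disjunct as new disjuncts. Rule (c) and $\Cd$ let us add a formula whose immediate subformulas are already disjuncts. Hence $\theta$ is derivable.

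Put $\Lambda=S\cup\{\alpha\lor\varphi:\alpha\in S\}$, and $[X]=\bigvee\{\alpha\land\theta:\alpha\in X\}$ for nonempty $X\subseteq\Lambda$. For $\alpha\in\Lambda$, the formula $(\alpha\lor\theta)\lor\theta$ is a $\lor$-combination of $S$. So (c) and $\Cd$ give $\theta\lor(\alpha\land\theta)$, and therefore every $\theta\lor[X]$ is derivable. This supplies the first two premises in the uses of (d) and (e) below.

Suppose $\varphi$ is not derivable. By (a), there is a maximal $Z\subseteq\Lambda$ with $\varphi\in Z$ and $[Z]$ not derivable. Put $T=\Lambda\setminus Z$, and take $z=\theta$ and $r=[Z]$. Rule (d) shows that $\Gamma\subseteq T$. If an instance of a rule of $\R_\Sigma$ had its premises in $T$ and its conclusions in $Z$, maximality and (e) would derive $[Z]$. So $T$ respects $\R_\Sigma$ within $\Lambda$, and Lemma~\ref{model} contradicts $\Gamma\vdash_\M\varphi$.
\end{proof}

\section{Hilbert-style axiomatizations for the expansions}\label{sec:exp}

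All calculi in this section are single-conclusion. Call a logic \emph{unbounded} if it has no axiomatization, finite or infinite, with a bound on the number of variables per rule.

\begin{theorem}\label{main}
Let $\Sigma_0\subseteq\Sigma_{\OL}$, and let $\M$ range over the $\OL$-matrices over finite signatures $\Sigma\supseteq\Sigma_0$.
\begin{enumerate}
\item All the logics $\vdash_\M$ are finitely axiomatizable iff $\Sigma_0$ is none of $\varnothing,\{\neg\},\{\land\},\{\lor\},\{\land,\lor\}$.
\item All the logics $\vdash^b_\M$ are finitely axiomatizable iff $\Sigma_0$ is none of $\varnothing,\{\neg\},\{\land\},\{\lor\}$.
\end{enumerate}
In each excluded case, an unbounded logic is obtained by adding to $\Sigma_0$ a single connective that is term-definable in $\sOL$.
\end{theorem}

Propositions~\ref{plus} and~\ref{chains} below settle the excluded cases. The connectives they add are term-definable by Lemma~\ref{definable}. Corollary~\ref{disj} covers all the remaining cases except $\Sigma_0=\{\land,\lor\}$ in item~2, which is Theorem~\ref{positive}.

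\subsection{Expansions with no finite calculus}

Identify $\uv,\tv,\fv$ with $0,1,-1$ in the three-element field, so that $\neg x=-x$.

\begin{proposition}\label{plus}
Over the signature $\{\neg,+\}$, both $\vdash_\M$ and $\vdash^b_\M$ are unbounded.
\end{proposition}
\begin{proof}
Every formula denotes a linear form in the atoms. Fix $m\ge1$. By Erd\H os's theorem~\cite{Erd}, some finite graph has girth greater than $m+1$ and is not $3$-colourable. Give the vertices disjoint blocks of $m+1$ atoms, let $\ell_a$ be the sum of the block of $a$, and let $r$ be a further atom. Orient the edges, and let $\Gamma$ consist of the formulas $\ell_a-\ell_b+r$, one for each edge $(a,b)$. A valuation designating $\Gamma$ with $r=-1$ would properly $3$-colour the graph. So $\Gamma$ entails $r$ in both logics.

Any $m+1$ or fewer distinct forms from $\Gamma\cup P$ are linearly independent. Indeed, the edges in a nontrivial dependence would form a nonempty forest, and the $m+1$ atoms of a leaf could not be cancelled by at most $m$ members of $P$.

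Let $T$ be the set of formulas whose form is $0$ or belongs to $\Gamma$. As $r\notin T$, it suffices to show that $T$ is closed under each valid rule $\Phi/\psi\,[\Pi]$ with at most $m$ variables. Take an instance with $\sigma\Phi\subseteq T$. The nonzero forms of $\sigma\Phi$ and the atoms in $\sigma[\Pi]$ lie in a space of dimension at most $m$. Hence there are at most $m$ of them, and they are independent. We may therefore freely assign values in $\{0,1\}$ to the former and values in $\{1,-1\}$ to the latter.

If $\sigma\psi\notin T$, this can be done so that $\sigma\psi$ has value $-1$. That is clear if its form lies outside their span. If it involves exactly one of them, it is the negative of a premise or plus or minus an atom, and the claim is again clear. If it involves at least two, use the fact that the sum of two $2$-element subsets of the field is the whole field. Composing the resulting valuation with $\sigma$ contradicts validity.
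\end{proof}

Thus the hypothesis of a binary connective cannot be dropped from the single-conclusion theorems of~\cite{GMR}. The next examples use long nested formulas, an idea that goes back to Urquhart~\cite{Urq} and Wro\'nski~\cite{Wro}. Define
\[
F_\land(x,y)=\begin{cases}\fv&\text{if }x=\fv,\ y\ne\tv,\\ \uv&\text{otherwise,}\end{cases}\qquad
F_\lor(x,y)=\begin{cases}\fv&\text{if }x=\fv,\ y=\tv,\\ \uv&\text{otherwise,}\end{cases}
\]
\[
G(z,x,y)=\begin{cases}\uv&\text{if }z=\uv\text{ and }\uv\in\{x,y\},\\ \tv&\text{if }z\ne\uv,\ x=\tv,\ y=\uv,\\ \fv&\text{otherwise.}\end{cases}
\]

\begin{proposition}\label{chains}
Over each of $\{F_\land\}$, $\{\land,F_\land\}$ and $\{\lor,F_\lor\}$, both $\vdash_\M$ and $\vdash^b_\M$ are unbounded. Over $\{\land,\lor,G\}$, the logic $\vdash_\M$ is unbounded.
\end{proposition}
\begin{proof}
Let $F(x,y)$ stand for $F_\land(x,y)$, $F_\lor(x,y)$ or $G(r,x,y)$, with $r$ a fixed atom. In each case the identity $F(F(x,y),y)=F(x,y)$ holds. For $n\ge3$, put
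\[
A_1=F(p,q_1),\quad B_1=F(A_1,q_1),\qquad A_i=F(A_{i-1},q_i),\quad B_i=F(B_{i-1},q_i)\quad(2\le i\le n).
\]
Then $A_n$ and $B_n$ entail each other, and $B_1$ is not a subformula of $A_n$.

We shall choose a valuation $v$, a perturbation $v^*$ at $B_1$, and valuations $w_2,\dots,w_n$ with $w_i(B_1)=\fv$. Let $T$ be the set of formulas designated by $v^*$ and by every $w_i$. We arrange that $T$ contains exactly one of $A_n,B_n$, and that the following holds.
\begin{itemize}
\item[$(\dagger)$] For every substitution $\sigma$ and every set $X$ of at most $n-2$ variables, there is $i\in\{2,\dots,n\}$ such that each formula $\chi$ over $X$ with $v^\sigma(\chi)\ne v^*(\sigma\chi)$ has $w_i(\sigma\chi)=\fv$.
\end{itemize}
For $F_\land$ and $F_\lor$, both $v$ and the $w_i$ will be b-valuations, so that atomic variables are allowed in the following argument.

Let $\Phi/\psi$ be a valid rule over $X$, and let $\sigma\Phi\subseteq T$. By validity, every $w_i$ designates $\sigma\psi$. By $(\dagger)$, the maps $v^\sigma$ and $v^*\circ\sigma$ then agree on $\Phi\cup\{\psi\}$. Validity applied to $v^\sigma$ gives $\sigma\psi\in T$. So sound rules with at most $n-2$ variables cannot prove both entailments, and the result follows.

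We prove $(\dagger)$ by induction on $\chi$. Say that $\chi$ \emph{differs} if $v^\sigma(\chi)\ne v^*(\sigma\chi)$. Variables do not differ, and the case $\sigma\chi=B_1$ is immediate. In the remaining cases both values are computed from the truth tables.

\emph{The connectives $F_\land$ and $F_\lor$.} Let $v$ give each $q_j$ the Boolean value $y$ with $F(\fv,y)=\fv$, and give all other atoms $\fv$. Put $v^*(B_1)=\uv$. Obtain $w_i$ from $v$ by switching the Boolean value of $q_i$. Then $B_n\in T$, while $v^*(A_n)=\fv$.

Call an atom \emph{outer} in $\alpha$ if it has an occurrence outside the scope of $F$. For $F_\land$, the value $v^*(\alpha)$ is never $\tv$, and $w_i(\alpha)=\tv$ only if $q_i$ is the sole outer atom of $\alpha$. For $F_\lor$, each of these maps gives $\alpha$ the value $\tv$ iff it gives some outer atom that value. In both cases there is at most one $i$ for which exactly one of $v^*(\alpha),w_i(\alpha)$ is $\tv$.

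Choose $i$ so that this happens for no $\alpha=\sigma x$ with $x\in X$. Then, for each $\chi$ over $X$, either all or none of the values $v^\sigma(\chi)$, $v^*(\sigma\chi)$, $w_i(\sigma\chi)$ equal $\tv$. Suppose $\chi$ differs, so that none of them is $\tv$. If $\chi$ is a conjunction or a disjunction, some argument $\chi'$ differs. Then $w_i(\sigma\chi')=\fv$, and hence $w_i(\sigma\chi)=\fv$. If $\chi=F(\chi_1,\chi_2)$, then all three values $y$ of $\chi_2$ satisfy $F(\fv,y)=\fv$, and $\chi_1$ differs. Again $w_i(\sigma\chi)=\fv$.

\emph{The connective $G$.} Let $v$ give each $q_j$ the value $\uv$ and all other atoms $\tv$. Then $v(B_1)=\tv$, and we put $v^*(B_1)=\fv$. Let $w_i$ give $r$ and $q_i$ the value $\uv$ and all other atoms $\fv$. Note that $w_i$ never takes the value $\tv$. We have $A_n\in T$, while $v^*(B_n)=\fv$.

The partition $\{\uv\},\{\tv,\fv\}$ is a congruence, so $v(\sigma\chi)$, $v^*(\sigma\chi)$ and $v^\sigma(\chi)$ always lie in the same block. Also, a valuation that gives a formula the value $\uv$ gives that value to its leftmost atom. Choose $i$ such that $q_i$ is not the leftmost atom of any $\sigma x$ with $x\in X$.

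The cases of $\land$ and $\lor$ are as before. Suppose $\chi=G(\chi_1,\chi_2,\chi_3)$ differs. Its two values are then $\tv$ and $\fv$, so $\chi_2$ differs and $v(\sigma\chi_3)=\uv$. The first fact gives $w_i(\sigma\chi_2)=\fv$. By the second, the leftmost atom of $\sigma\chi_3$ is some $q_j$, and $j\ne i$ by the choice of $i$. Hence $w_i(\sigma\chi_3)=\fv$, and so $w_i(\sigma\chi)=\fv$.
\end{proof}

\subsection{Expansions of $\{\land,\lor\}$ with classical atoms}

\begin{theorem}\label{positive}
For every $\OL$-matrix $\M$ over a finite signature containing $\land$ and $\lor$, the logic $\vdash^b_\M$ is axiomatized by finitely many valid rules.
\end{theorem}

Throughout, we assume $\Gamma\vdash^b_\M\varphi$ with $\Gamma$ finite. \emph{Derivable} means derivable from $\Gamma$ by valid rules taken from a finite stock that depends only on $\M$. The stock includes $\Cd$, and we enlarge it finitely many times. In rules, $p$ is always an atomic variable, so $z\lor p$ is always Boolean. Put
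\[
\langle x_1,\dots,x_m\rangle_b=(x_1\land b)\lor\dots\lor(x_m\land b).
\]
For Boolean $b$ this is Boolean, and it equals $\tv$ iff $b=\tv$ and some $x_i$ is designated. Lemma~\ref{local}, with $b=z\lor p$, $H=\{b\}$, $K=s$ and $J=\langle x,y,s\rangle_b$, gives our basic tool.
\begin{itemize}
\item[(T)] If some formula $\alpha\lor p$ with $p$ an atom is derivable, then so is $\varphi$.
\end{itemize}
In particular, if $e(\fv)=\tv$ for some formula $e(x)$, then the valid axiom $e(p)\lor p$ finishes the proof. We assume from now on that there is no such formula.

\begin{lemma}\label{constant}
Theorem~\ref{positive} holds if the signature has a constant for $\uv$.
\end{lemma}
\begin{proof}
By the assumption just made, $\{\uv,\fv\}$ is a subalgebra. The \emph{type} of a formula is its value when all atoms are $\fv$. Since $\Gamma\vdash^b_\M\varphi$, either some premise has type $\fv$, or all of $\Gamma\cup\{\varphi\}$ has type $\uv$. We distinguish two cases by the behaviour of $\M$ on this subalgebra.
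\begin{itemize}
\item \emph{Disjunctive case.} Some formula $d(x,y)$ is $\uv$ on $\{\uv,\fv\}$ exactly when one of its arguments is.
\item \emph{Conjunctive case.} On $\{\uv,\fv\}$, each connective either is constantly $\fv$, or is $\uv$ exactly when all arguments in a certain set of \emph{relevant} positions are. A connective of the first kind is \emph{degenerate}, and all its positions count as relevant.
\end{itemize}
That these cases are exhaustive is a standard fact about Boolean functions. To see it, let $\mathcal U$ be the family of sets $X$ of positions such that a given connective is $\uv$ when the arguments in $X$ are $\uv$ and the others are $\fv$. Suppose $\mathcal U$ is neither empty nor a principal up-set. Then either it is an up-set with distinct minimal members $X,Y$, or there are $X\subset Y$ with $X\in\mathcal U$ and $Y\notin\mathcal U$. Put $\uv$ on $X\cap Y$, $x$ on $Y\setminus X$, $y$ on $X\setminus Y$, and $x\land y$ elsewhere. Reading $\uv$ as truth, we obtain disjunction, implication or the negation of $x$. Each of these defines disjunction with the help of $\land$.

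\medskip\noindent\emph{Step 1.} Suppose some formula $h$ satisfies
\[
h(\uv,\fv)=\uv,\qquad h(\fv,\fv)=\fv,\qquad h(\fv,\tv)\in D.\tag{$*$}
\]
Put $x_0=x$, $x_{j+1}=x_j\land h(x_j,x\lor b)$ and $N(x,b)=h(x_2,x\lor b)$. We claim that, for Boolean $b$,
\[
N(x,b)\in D\quad\text{iff}\quad x\in D\text{ or }b=\tv.
\]
If $x\lor b=\fv$, then $b=\fv$ and $N(x,b)=x$. If $x\lor b=\tv$, we must show that $h(x_2,\tv)\in D$. This holds by $(*)$ if $x_2=\fv$. Otherwise the sequence $x_j$, which descends in the order of $\land$, is stationary from $x_2$ on. Then $x_2\land h(x_2,\tv)=x_2\ne\fv$, and the claim follows.

Next we derive $N(\varphi,\alpha\lor p)$ for some $\alpha$. In the disjunctive case, apply Lemma~\ref{local} with $H=\varnothing$,
\[
K=N(s,s\lor p),\qquad J=N\bigl(d(d(x,y),s),\,(x\lor y\lor s)\lor p\bigr).
\]
In the conjunctive case, consider the auxiliary rules
\[
\frac{\{x_i:i\text{ relevant}\}}{c(\bar x)}\,(\mathrm I_c)\qquad
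\frac{c(\bar x)}{x_i}\ (i\text{ relevant})\qquad
\frac{c'(\bar x)}{y}\qquad\frac{q}{y}\,[q],
\]
for $c$ non-degenerate and $c'$ degenerate. They yield every formula of type $\uv$ from no premises, and every formula from any formula of type $\fv$. So they yield $\varphi$ from $\Gamma$. They need not be valid, but they hold under valuations into $\{\uv,\fv\}$ that are Boolean on the atomic variables. Replace each such rule $\Phi/\psi\,[\Pi]$ by
\[
\frac{\{N(\chi,z_\chi\lor p):\chi\in\Phi\}}{N(\psi,\omega\lor p)}\,[\Pi\cup\{p\}],
\]
where the $z_\chi$ are fresh and $\omega$ is the disjunction of $p$, the $z_\chi$ and the variables of the rule. The new rule is valid, since either $\omega\lor p=\tv$ or all these variables lie in $\{\uv,\fv\}$. Together with $x/N(x,p\lor p)$, the new rules derive some $N(\varphi,\alpha\lor p)$.

In both cases, we obtain $\varphi$ from Lemma~\ref{local} with $b=z\lor p$, $H=\{N(s,b)\}$, $K=s$ and $J=N(s,\langle x,y\rangle_b)$.

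\medskip\noindent\emph{Step 2.} Assume from now on that no formula satisfies $(*)$. Let $\pi$ send $\tv$ to $\fv$ and fix $\uv$ and $\fv$. For a formula $\chi$ and a tuple $\bar a$ of values for its variables, let $\chi_{\bar a}(x,z)$ result from substituting $\uv,x,z$ for the variables of value $\uv,\fv,\tv$ respectively. Thus $\chi_{\bar a}(\fv,\tv)=\chi(\bar a)$ and $\chi_{\bar a}(\fv,\fv)=\chi(\pi\bar a)$. We have
\begin{equation}\label{one}
\chi(\pi\bar a)=\uv\quad\text{implies}\quad\chi(\bar a)\ne\tv,
\end{equation}
since otherwise $x\lor\chi_{\bar a}(x\land z,z)$ would satisfy $(*)$. So formulas of type $\uv$ never take the value $\tv$ under b-valuations.

Call $\M$ \emph{fragile} if $\chi(\pi\bar a)=\uv$ and $\chi(\bar a)=\fv$ for some $\chi$ and $\bar a$. If $\M$ is not fragile, then $\chi(\pi\bar a)=\uv$ implies $\chi(\bar a)=\uv$. Let $\M_\uv$ be $\M$ with $\uv$ as its only designated value. We need two further tools.
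\begin{itemize}
\item[(Q)] If $\M$ is fragile, any fixed rule that holds on $\{\uv,\fv\}$ may be used in derivations, in those instances whose conclusion is a $\vdash^b_\M$-consequence of $\Gamma$.
\item[(E)] Suppose a formula $E$ satisfies $E(\uv,y)=\uv$ for all $y$, and $E(\tv,\fv)=E(\fv,\fv)=\fv$. Then every theorem of a fixed finite calculus valid in $\M_\uv$ is derivable.
\end{itemize}

To prove (Q), take $g$ with $g(\fv,\fv)=\uv$ and $g(\fv,\tv)=\fv$. If $g(\tv,\tv)\in D$, put $Q(x,b)=g(x\land b,b)$. Otherwise put $k(x)=g(x,x)$ and $Q(x,b)=k(b\land k(x\land b))$. In either case, for Boolean $b$, we have $Q(x,b)\in D$ iff $x\in D$ or $b=\fv$. Apply Lemma~\ref{local} with $b=z\lor p$, $H=\varnothing$, $K=Q(s,b)$ and $J=Q(\langle x,y,s\rangle_b,b)$. It shows that $Q(\beta,\alpha\lor p)$ is derivable for every $\alpha$ whenever $\Gamma\vdash^b_\M\beta$. Now add to the given rule $\Phi/\psi$ the premise $Q(\psi,\omega\lor p)$, where $\omega$ is the disjunction of $p$ and the variables of the rule. The result is valid: if $\omega\lor p=\tv$ the new premise forces $\psi$, and otherwise all variables lie in $\{\uv,\fv\}$.

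To prove (E), replace each rule $\Phi/\psi\,[\Pi]$ by
\[
\frac{\{E(\chi,E(\psi,y)):\chi\in\Phi\}}{E(\psi,y)}\,[\Pi],
\]
with $y$ fresh. If the conclusion is $\fv$, then $\psi\ne\uv$, so some $\chi\in\Phi$ is not $\uv$, and the corresponding premise is $\fv$. Thus the new rule is valid in $\M$. By induction on proofs, $E(\alpha,\beta)$ is derivable for every theorem $\alpha$ and every formula $\beta$. The valid rule $E(x,x)/x$ then gives $\alpha$.

\medskip\noindent\emph{Step 3: the disjunctive case.} Here we also have
\begin{equation}\label{two}
\chi(\pi\bar a)=\fv\quad\text{implies}\quad\chi(\bar a)\ne\uv,
\end{equation}
since otherwise $d(x,\chi_{\bar a}(x\land z,z))$ would satisfy $(*)$. By \eqref{one}, $d(\uv,\tv)$ and $d(\tv,\uv)$ lie in $\{\uv,\fv\}$. If one of them is $\fv$, then $x\land d(\uv,x)\land d(x,\uv)$ defines $\pi$, and we replace $d$ by $d(\pi x,\pi y)$. In view of \eqref{two}, we may thus assume that, on all of $O_3$, the formula $d$ is $\uv$ iff one of its arguments is. By Corollary~\ref{disj}, $\vdash^b_{\M_\uv}$ is axiomatized by a finite calculus valid in $\M_\uv$.

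For each rule $\Phi/\psi\,[\Pi]$ of that calculus and a fresh variable $r$, the rule
\[
\frac{\bigvee(\Phi\cup\{r\})}{\bigvee(\Phi\cup\{\psi,r\})}\,[\Pi]
\]
is valid in $\M$, because a disjunction is $\uv$ only if all its disjuncts are. Starting from $\bigvee(\Gamma\cup\{\uv\})$, which is derivable with the axiom $\uv$, these rules add the lines of any proof as new disjuncts. So whenever $\Gamma\vdash^b_{\M_\uv}\beta$, some $\alpha\lor\beta$ is derivable.

If a premise has type $\fv$, then by \eqref{two} no b-valuation gives it the value $\uv$. Hence $\Gamma\vdash^b_{\M_\uv}p$, and (T) applies.

Otherwise $\varphi$ has type $\uv$, and \eqref{one} gives $\Gamma\vdash^b_{\M_\uv}\varphi$. So some $\alpha\lor\varphi$ is derivable. If $\M$ is fragile, apply (Q) to the rule $x\lor y/y$. If it is not, then $\varphi$ is a theorem of $\vdash^b_{\M_\uv}$, and we apply (E) with $E=d$. This is possible because $d(\tv,\fv)=\fv$, as otherwise $h(x,z)=d(z,x)$ would satisfy $(*)$.

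\medskip\noindent\emph{Step 4: the conjunctive case.} For every connective $c$,
\begin{equation}\label{three}
\text{if the relevant }a_i\text{ all lie in }\{\uv,\fv\}\text{ and one of them is }\fv,\text{ then }c(\bar a)=\fv.
\end{equation}
This is immediate for degenerate $c$. For other $c$, a counterexample would make $c_{\bar a}$ satisfy $(*)$.

Suppose first that a premise $\gamma$ has type $\fv$. By \eqref{three}, if $c(\bar a)=\uv$ then either all relevant $a_i$ are $\uv$ or one of them is $\tv$. Therefore the rule
\[
\frac{c(\bar x)\lor r}{\bigvee(\{c(\bar x),r\}\cup\{x_i:i\text{ relevant}\})}
\]
is valid. For degenerate $c$, its conclusion is $\tv$ whenever its premise is designated, so we may add $p$ as a further disjunct. Now a formula of type $\fv$ is an atom, or has a degenerate main connective, or has a relevant argument of type $\fv$. Descending from $\gamma\lor\gamma$, we therefore derive some $\alpha\lor p$, and (T) applies.

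Suppose next that $\varphi$ has type $\uv$. Consider the subformulas reached from $\varphi$ by passing repeatedly to relevant arguments. They all have type $\uv$, and the rules $(\mathrm I_c)$ prove them from no premises, from the inside out. By \eqref{one} and \eqref{three}, a b-valuation that fails to designate one of them gives $\varphi$ the value $\fv$. So each of them is a consequence of $\Gamma$, and if $\M$ is fragile then (Q) gives $\varphi$.

If $\M$ is not fragile, the rules $(\mathrm I_c)$ are valid in $\M_\uv$. If they are also valid in $\M$, we are done. Otherwise $c(\bar a)=\fv$ for some non-degenerate $c$ and some $\bar a$ whose relevant entries are designated. Put $E(x,y)=x\land c_{\bar a}(y,x)$. The variable $y$ occupies only irrelevant positions, so $E(\uv,y)=\uv$. Also $E(\tv,\fv)=E(\fv,\fv)=\fv$. Hence (E) gives $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{positive}]
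Expand $\M$ by a new constant for $\uv$. By Lemma~\ref{constant}, the expansion has a finite complete calculus $\R$ of valid rules, and $\R$ proves $\varphi$ from $\Gamma$. We must eliminate the constant.

Let $\chi^z$ be $\chi$ with the new constant replaced by a fresh variable $z$. For each rule $\Phi/\psi\,[\Pi]$ of $\R$, take
\[
\frac{z,\quad\{z\lor\chi^z:\chi\in\Phi\}}{z\lor\psi^z}\,[\Pi].
\]
This is valid in $\M$: it is trivial if $z=\tv$, and it is the original rule if $z=\uv$. Translating the proof of $\varphi$ line by line, we see that $\tau\lor\varphi$ is derivable whenever $\tau$ is. The same holds with any other consequence of $\Gamma$ in place of $\varphi$.

By our standing assumption, the subalgebra of $\M$ generated by $\fv$ is $\{\fv\}$ or $\{\uv,\fv\}$. In the first case there are no theorems, so we may pick $\gamma\in\Gamma$. Let $\alpha\lor p$ be a disjunction of atoms that includes all those of $\gamma$. Then $\gamma\vdash^b_\M\alpha\lor p$. Hence $\gamma\lor(\alpha\lor p)$ is derivable, and (T) applies after reassociating.

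In the second case, take a formula $e$ with $e(\fv)=\uv$. If $e(\tv)\ne\tv$, then $e(p\land e(p))=\uv$ for both Boolean values of $p$. We then replace the constant by this formula throughout $\R$, with $p$ a new atomic variable. If $e(\tv)=\tv$, then $e(p)$ is a valid axiom, so $e(p)\lor\varphi$ is derivable. We conclude by Lemma~\ref{local}, with $H=\{e(p)\lor s\}$, $K=s$ and $J=e(\langle x,y\rangle_p)\lor s$.
\end{proof}

This completes the proof of Theorem~\ref{main}.

\section{Future work}\label{sec:fut}

Our classification concerns subsets of Cooper's primitive connectives. Three questions lie beyond it.

1. Which term-definable fragments of $\sOL$ are finitely axiomatizable? Theorem~\ref{fragments} and Propositions~\ref{plus} and~\ref{chains} show that both outcomes occur among those containing $\neg$, and among those containing $\land$ and $\lor$.

2. Our counterexample over $\{\land,\lor\}$ uses a ternary connective, while all the others use binary ones. We do not know whether arity three is necessary.

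3. The logics with designated set $\{\tv\}$ or $\{\uv\}$, proposed for study in~\cite{GMR}, call for their own versions of Theorem~\ref{main}. Lemma~\ref{local} already applies to the second of these.

\end{document}
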